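\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}

\title{Communication lower bounds for columnwise QR and LU factorizations,\\
and a read-optimal in-place orthogonal QR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the communication lower bounds of Demmel, Grigori, Hoemmen and Langou for the QR factorization of a dense $m\times n$ matrix $A$, $m\ge n$, and we attain one of the new bounds with the exact leading constant. The lower bounds are for algorithms that are exact in real arithmetic and use smooth operations. Let $W$ be the size of fast memory, let $K=mn^2-n^3/3$, and let $W$ and $n/\sqrt W$ tend to infinity.

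First, every algorithm that computes each column of $R$ without using later columns of $A$ moves at least $(\frac12-o(1))K/\sqrt W$ words, however it represents $Q$ and however much it recomputes. The bound extends to message counts, to parallel machines, and to LU.

Second, consider algorithms that overwrite $A$ by orthogonal transformations of entries held together in fast memory, and that generate $O(mn)$ coefficients to describe these transformations. They must read at least $(1-o(1))K/\sqrt{2W}$ words. We present one that reads $(1+o(1))K/\sqrt{2W}$ words and has the leading flop count and the backward error bound of Householder QR. When writes are counted too, our upper and lower bounds for this class differ by a factor $\sqrt2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Moving a word of data usually costs much more than computing with it, so a matrix factorization is judged by its communication as well as by its arithmetic. We use the two standard models. A sequential machine has a fast memory of $W$ words, where all computation happens, and it communicates by reading from and writing to an unbounded slow memory. A parallel machine has $P$ processors with $W$ words each, which communicate by sending and receiving. In both we count words and messages, and a message holds at most $W$ words.

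Demmel, Grigori, Hoemmen and Langou \cite{DGHL} proved that their QR algorithm, CAQR, is optimal in these models, within a constant factor sequentially and within polylogarithmic factors in parallel. Their lower bounds need the multiplications of the algorithm to be indexed like those of a matrix product, and this is checked separately for each representation of $Q$. Ballard, Demmel, Holtz and Schwartz \cite{BDHS} extended the bounds to blocked Householder algorithms that do not fill in the zeros they have created. More recent bounds \cite{IOLB,hourglass} apply to the schedules of one fixed program.

This leaves two questions. The first is whether the bounds follow from the dependencies between columns alone. A class of algorithms defined in this way appears in \cite[\S5.3]{DGHL}, but only its arithmetic is bounded there. The second is the leading constant. The sequential upper and lower bounds of \cite{DGHL} differ by a factor of about 30. Exact constants are now known for classical matrix multiplication \cite{SLLG} and Cholesky factorization \cite{BEVL}, but we know of none for QR.

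We answer the first question, and we answer the second for the reads of in-place orthogonal algorithms. Three classes of algorithms appear, and they are defined precisely in Sections~\ref{sec:general} and~\ref{sec:inplace}. All three consist of algorithms that use smooth operations and are exact in real arithmetic.
\begin{itemize}
\item A \emph{columnwise} algorithm computes column $k$ of $R$ without using columns $k+1,\dots,n$ of $A$. This is the class of \cite[\S5.3]{DGHL}, without the restrictions placed there on the operations.
\item \emph{Separable} algorithms form a larger class. It also contains algorithms that apply $Q^T$ to each column by a linear program whose multipliers may depend on all of $A$.
\item An \emph{in-place orthogonal} algorithm applies $Q^T$ by repeatedly overwriting entries of a column, held together in fast memory, with their image under an orthogonal matrix. Givens QR, tiled QR and sequential CAQR are examples.
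\end{itemize}

Throughout, $A$ is real and $m\times n$ with $m\ge n$, and
\begin{equation}\label{eq:F}
K=mn^2-\frac{n^3}{3},\qquad
F=F(m,n)=\sum_{j=1}^{n-1}\Bigl(mj-\frac{j(j+1)}2\Bigr)=\sum_{j=1}^{n}(m-j)(n-j).
\end{equation}
Thus $F=n(n-1)(3m-n-1)/6$, and $0\le K/2-F\le mn/2$. Table~\ref{tbl:seq} lists the sequential results and Table~\ref{tbl:par} the parallel ones, with new entries in boldface. Reads have their own column because work on leading constants commonly counts reads alone \cite{BEVL,hourglass,IOLB}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
 & \# words read & \# words read or written\\ \hline
\multicolumn{3}{l}{\emph{Algorithms}}\\ \hline
Sequential CAQR \cite{DGHL} & & $3$\\
Tiled QR with one resident tile \cite{Mohanty} & $1$ & $2$\\
Staircase QR (Theorem~\ref{thm:alg}) & $\mathbf{1/\sqrt2}$ & $\mathbf{\sqrt2}$\\ \hline
\multicolumn{3}{l}{\emph{Lower bounds}}\\ \hline
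Algorithms treated in \cite[\S5.2]{DGHL} & & $0.088$ to $0.100$\\
Separable (Theorem~\ref{thm:seq}) & & $\mathbf{1/\sqrt8}$\\
Columnwise (Theorem~\ref{thm:seq}) & & $\mathbf{1/2}$\\
In-place orthogonal, $O(mn)$ coefficients (Theorem~\ref{thm:inplace}) & $\mathbf{1/\sqrt2}$ & $\mathbf{1}$
\end{tabular}
\caption{Sequential QR. Each entry is the coefficient of $K/\sqrt W$ in the leading term, as $W\to\infty$ and $n/\sqrt W\to\infty$. The coefficient in the lower bound of \cite{DGHL} depends on $m/n$.}
\label{tbl:seq}
\end{table}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
 & \# words & \# messages\\ \hline
Algorithms treated in \cite[\S5.2]{DGHL} & $\sqrt{mn^3/(2^{11}P)}$ & $\sqrt{nP/(2^{11}m)}$\\
Separable (Theorem~\ref{thm:par}) & $\mathbf{\sqrt{mn^3/(2^{7}P)}}$ & $\mathbf{\sqrt{nP/(2^{7}m)}}$
\end{tabular}
\caption{Parallel QR. Lower bounds for the busiest processor when $W=mn/P$, $n\ge 2^{11}m/P$ and $n\ge6$.}
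\label{tbl:par}
\end{table}

Like earlier proofs \cite{HK,ITT}, ours cut an execution into phases that each move few words. The new points are these.
\begin{itemize}
\item We do not count the multiplications in a phase. We count the independent parameters in the linear map that the phase applies to each column. Redundant or rearranged arithmetic cannot increase this count, so we need not know which operations the algorithm performs.
\item An orthogonal map on $d$ entries has at most $d(d-1)/2$ parameters. This gives the sharp constant for reads.
\item We organize Householder QR so that almost every step uses nearly that many parameters, each of which creates a permanent zero. We call the result Staircase QR (SCQR).
\end{itemize}
Some restriction on the algorithms is needed, because QR can be reduced to Strassen-like multiplication \cite{DDH}, which communicates less. We give no new parallel algorithm.

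Section~\ref{sec:alg} describes SCQR and its costs. Section~\ref{sec:general} proves the lower bounds for columnwise and separable algorithms, including LU. Section~\ref{sec:inplace} proves the bound that SCQR attains. Earlier work is discussed in Section~\ref{sec:related}, and the remaining questions in Section~\ref{sec:concl}.

\section{Staircase QR - SCQR}\label{sec:alg}

Suppose $d$ rows have the same number of leading zeros. A Householder QR factorization of just these rows creates about $d^2/2$ new zeros, and its reflectors occupy about $d^2/2$ words. With $d\approx\sqrt{2W}$ the reflectors fit in fast memory, and the rows can be streamed past them. Afterwards the $d$ rows form a staircase, so they cannot usefully be combined with each other again. SCQR therefore regroups them with rows from other staircases. It works with blocks of rows, which keeps the messages long.

\subsection{SCQR as a sequence of merges}

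The parameters are integers $q\ge2$ and $b\ge2$. The matrix is stored in contiguous $b\times b$ tiles, with $M=\lceil m/b\rceil$ block rows and $N=\lceil n/b\rceil$ block columns. The last block row and the last block column may be smaller. Block columns are numbered from $0$.

We label each block row with a \emph{level}. Level $\ell$ means that, for every $p$, the $p$-th row of the block has been annihilated in its first $\min(n,\ell b+p-1)$ columns. A block row of level $\ell<N$ thus consists of $\ell$ zero tiles, an upper triangular tile, and dense tiles. A block row of level at least $N$ is zero.

A \emph{merge} stacks $s\ge2$ block rows of the same level $\ell<N$ and computes the QR factorization of the stack. If the short block row takes part, it goes at the bottom. For $s=3$, writing $\triangledown$ for a triangular tile and omitting the first $\ell$ block columns, the effect is
\[
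\begin{pmatrix}
\triangledown&*&*&*&\cdots\\
\triangledown&*&*&*&\cdots\\
\triangledown&*&*&*&\cdots
\end{pmatrix}
\longrightarrow
\begin{pmatrix}
\triangledown&*&*&*&\cdots\\
0&\triangledown&*&*&\cdots\\
0&0&\triangledown&*&\cdots
\end{pmatrix}.
\]
In detail, for $c=1,2,\dots$, until the rows or the columns run out, reflector $c$ annihilates column $\ell b+c$ below row $c$ of the stack. For $c\le b$ it acts on row $c$ of the top block and on the first $c$ rows of every other block. For $c>b$ it acts on row $c$ of the stack and all rows below it. By induction on $c$, all these rows are already zero in the columns before $\ell b+c$. So the reflector is applied only from column $\ell b+c$ onwards, and no annihilated entry is ever touched again. After the merge the block rows have levels $\ell,\ell+1,\dots,\ell+s-1$.

The whole algorithm is as follows.
\begin{enumerate}
\item Bring each block row to level $0$ by its own Householder QR factorization.
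\item For $\ell=0,\dots,N-1$, perform \emph{stage} $\ell$: while the number $t$ of block rows of level $\ell$ is at least $2$, merge $\min(q,t)$ of them.
\end{enumerate}
Each merge decreases $t$, so every stage ends. In the end each level below $N$ is held by at most one block row. The rows that have not been completely annihilated therefore have distinct numbers of annihilated entries, between $0$ and $n-1$. The schedule does not depend on the data, and for a matrix of rank $n$ at least $n$ rows remain nonzero. Hence each of these numbers occurs exactly once. The corresponding rows form $R$, and each level below $N$ is held by exactly one block row. The factor $Q$ is represented by the list of reflectors.

A merge makes one pass over block columns $\ell,\dots,N-1$. For each block column it reads the $s$ tiles, applies the reflectors generated so far in this merge, generates and applies those that belong to this block column, and writes the tiles back. The reflectors stay in fast memory until the merge ends. They are then written out in one message and never read again. Step~1 treats each block row in the same way.

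\subsection{Performance model for SCQR}

We store a reflector that creates $z\ge1$ zeros as $I-\tau vv^T$ with $v_1=1$. It occupies $z+1$ words, costs $O(z)$ flops to generate, and costs $4z+2$ flops to apply to one column.

For stability we use the standard analysis of one reflector \cite[Lemma~19.2 and the proof of Theorem~19.4]{Higham}. Let $u$ be the unit roundoff, let $tu$ be sufficiently small, and exclude underflow and overflow. Then generating and applying a reflector of length $t$ replaces each column $x$ by $Hx+e$ with $\|e\|_2\le c_0tu\|x\|_2$. Here $c_0$ is an absolute constant, and $H$ is exactly orthogonal and the same for all columns, including the one being annihilated.

\begin{theorem}\label{thm:alg}
Let $m\ge n\ge\sqrt W$, let $q\ge2$ be an integer with $q(q+1)\le\sqrt{2W}$, and set
\[
b=\Bigl\lfloor\frac{\sqrt{2W}}{q+1}\Bigr\rfloor,\qquad
B=\Bigl(1+\frac7q\Bigr)\frac{K}{\sqrt{2W}}+14mn+4qn^2 .
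\]
For $A$ stored in $b\times b$ tiles, SCQR has the following properties.
\begin{enumerate}
\item It runs in $W$ words of fast memory, and its reflectors occupy at most $2mn$ words in total.
\item It reads at most $B$ words, writes at most $B+2mn$ words, and uses $O(q^2B/W)$ messages.
\item It performs at most $2mn^2-\frac23n^3+O(B)$ flops.
\item If $mnu$ is sufficiently small and there is no underflow or overflow, the computed $R$ is an exact triangular factor of a matrix $A+\Delta A$ whose columns satisfy $\|\Delta a_k\|_2=O(mnu)\|a_k\|_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypotheses give $2\le q\le b\le n$, so $Mb\le2m$ and $Nb\le2n$.

\emph{Memory.} A merge creates at most $ib^2$ zeros in the block row whose level rises by $i$. So it creates at most $q(q-1)b^2/2$ zeros, using at most $qb$ reflectors. Together with $q$ tiles, the space needed is at most
\[
\frac{q(q-1)b^2}{2}+qb+qb^2\le\frac{(q+1)^2b^2}{2}-b\le W-2 ,
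\]
which leaves room for scalar temporaries. Step~1 needs less. Over the whole run, $m-j$ entries of column $j$ are annihilated, once each. Since $z+1\le2z$, the lengths of all reflectors sum to at most $2mn$.

\emph{Communication.} Call a merge \emph{full} if $s=q$, and let $f_\ell$ be the number of full merges in stages $0,\dots,\ell$. The sum of all levels starts at $0$, never decreases, and grows by $q(q-1)/2$ in a full merge. After stage $\ell$, the block rows of levels $0,\dots,\ell$ are final, so there is one of each. The other $M-\ell-1$ block rows have level at most $\ell+q-1$. Therefore
\[
\frac{q(q-1)}2f_\ell\le\frac{\ell(\ell+1)}2+(M-\ell-1)(\ell+q-1)
\le M\ell-\frac{\ell(\ell+1)}2+M(q-1).
\]
A full merge in stage $\ell$ reads $q(N-\ell)$ tiles, and it is counted in the $N-\ell$ numbers $f_\ell,\dots,f_{N-1}$. So the number of tiles read by full merges is
\[
q\sum_{\ell=0}^{N-1}f_\ell\le\frac{2F(M,N)}{q-1}+2MN .
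\]
Only the last merge of a stage can fail to be full, so the other merges read at most $qN^2$ tiles. Step~1 reads $MN$ tiles. From the second sum in \eqref{eq:F}, and from $(M-1)b<m$ and $(N-1)b<n$,
\[
b^3F(M,N)\le b\sum_{j=0}^{N-1}(m-jb)(n-jb)\le bmn+\int_0^n(m-t)(n-t)\,dt=bmn+\frac K2 .
\]
The total number $S$ of tile reads thus satisfies
\[
b^2S\le\frac{K}{(q-1)b}+14mn+4qn^2 .
\]
Since $b\ge q$, we have $\sqrt{2W}<(q+1)(b+1)\le(q+1)^2b/q$. Hence
\[
\frac{\sqrt{2W}}{(q-1)b}\le\frac{(q+1)^2}{q(q-1)}\le1+\frac7q ,
\]
and so $b^2S\le B$. The words written are the same tiles and the reflectors. There are at most $3S$ messages, and $b^2=\Omega(W/q^2)$.

\emph{Arithmetic.} A reflector for column $j$ is applied to $n-j$ later columns. The terms $4z$ therefore sum to $4\sum_j(m-j)(n-j)=4F\le2K$. A merge, or a factorization in step~1, applies fewer reflectors to a column than it reads entries of that column. So the remaining $2$ flops per application sum to at most $2B$. Generating the reflectors costs $O(mn)$.

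\emph{Stability.} A column to which a reflector is not applied holds exact zeros in the rows concerned. So all columns undergo the same exact orthogonal matrices $H_i$, each followed by a relative error of at most $c_0t_iu$, where $\sum_it_i\le2mn$. Moving the errors back to the input gives
\[
\|\Delta a_k\|_2\le\Bigl(\prod_i(1+c_0t_iu)-1\Bigr)\|a_k\|_2\le\bigl(e^{2c_0mnu}-1\bigr)\|a_k\|_2 .\qedhere
\]
\end{proof}

Suppose $W\to\infty$ and $n/\sqrt W\to\infty$. Let $q\to\infty$ slowly enough that $q(q+1)\le\sqrt{2W}$ and $q=o(m/\sqrt W)$. Since $K\ge\frac23mn^2$, we obtain
\begin{equation}\label{eq:B}
B=(1+o(1))\frac{K}{\sqrt{2W}} .
\end{equation}
The message count is then $O(q^2mn^2/W^{3/2})$, where $q$ may grow as slowly as we like. With $q$ fixed instead, the message count has the optimal order $mn^2/W^{3/2}$, and the reads are within a factor $1+7/q+o(1)$ of \eqref{eq:B}.

\subsection{Comparison of SCQR with other algorithms}\label{sec:compare}

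Substituting the optimal block sizes into the model of \cite[\S3.2]{DGHL} gives $3K/\sqrt W$ words for sequential CAQR, to leading order. Mohanty \cite{Mohanty} describes a tiled QR that keeps one $t\times t$ tile of reflectors in fast memory and streams two block rows past it. It makes about $F/t^3$ updates, each of which reads and writes two tiles. With $t\approx\sqrt W$ this is $K/\sqrt W$ reads and as many writes. SCQR lowers both counts by a factor $\sqrt2$, because it creates about $W$ zeros in $\sqrt{2W}$ rows, where that algorithm uses $2\sqrt W$ rows.

One can also obtain $R$ as the Cholesky factor of $A^TA$, which is not backward stable. For $n\gg W\gg1$, the algorithms of Beaumont et al.\ \cite{BEVL} do this with about $(mn^2+n^3/3)/\sqrt{2W}$ reads. To leading order, SCQR reads the same amount when $m\gg n$ and half as much when $m=n$. When $m\gg n$, however, the Cholesky method has far fewer writes.

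For square matrices SCQR reads about $\frac{\sqrt2}{3}n^3/\sqrt W$ words. This is less than the $\frac23n^3/\sqrt W$ required by every schedule of classical LU \cite{Kwas}, although QR performs twice as many flops.

\section{Lower Bounds for Columnwise and Separable Algorithms}\label{sec:general}

The part of column $k$ of $R$ above the diagonal is a linear function of column $k$ of $A$. The matrix of this function has $m(k-1)-k(k-1)/2$ independent parameters, and these numbers sum to $F$. We will show that a phase which moves $O(W)$ words supplies only $O(W^{3/2})$ of them. Section~\ref{sec:model} sets up the counting and Section~\ref{sec:classes} defines the algorithms. Sections~\ref{sec:QRbounds} and~\ref{sec:LU} prove the bounds.

\subsection{Counting parameters}\label{sec:model}

Words are real numbers. An \emph{operation} evaluates a $C^2$ map on words in fast (or local) memory and leaves its results there. Operations are free and may be arbitrarily complicated. Without smoothness, many words could be packed into one \cite[\S4.1]{DGHL}.

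We assume that there is an open ball $\Omega$ of $m\times n$ matrices of rank $n$ on which each processor executes one fixed finite sequence of instructions, and on which the algorithm returns $R$ exactly. This holds for any deterministic program built from $+,-,\times,/$, square roots and comparisons that halts with the exact $R$ on inputs of rank $n$. Indeed, such a program has countably many execution paths. Each is followed on a semialgebraic set, so one of these sets contains a ball. Shrink the ball until the argument of each square root is either nowhere zero or identically zero, and replace square roots of the second kind by the constant $0$.

The diagonal of $R$ has constant signs on $\Omega$. So $Q=AR^{-1}=[q_1,\dots,q_n]$ is a smooth function of $A=[a_1,\dots,a_n]$, whether or not the algorithm forms it. The matrix $Q_j=[q_1,\dots,q_j]$ depends only on $a_1,\dots,a_j$, and $r_{jk}=q_j^Ta_k$. In particular,
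\begin{equation}\label{eq:grad}
\frac{\partial r_{jk}}{\partial a_k}=q_j^T\ne0\qquad(j<k).
\end{equation}

Fix $A_0\in\Omega$. For a finite family $f$ of $C^1$ functions on $\Omega$, such as the entries of a matrix, let $\rk f$ be the rank of its Jacobian with respect to $A$ at $A_0$. This is our count of independent parameters. It is not the rank of $f$ as a matrix.

\begin{lemma}\label{lem:rank}
\begin{enumerate}
\item[(a)] $\rk f$ is at most the number of nonconstant members of $f$, and $\rk(f\cup g)\le\rk f+\rk g$.
\item[(b)] If, near $A_0$, the members of $g$ are $C^1$ functions of the members of $f$, then $\rk g\le\rk f$.
\item[(c)] If $U$ is a $d\times d$ orthogonal matrix for every $A\in\Omega$, then $\rk U\le d(d-1)/2$.
\item[(d)] $\rk Q_j\ge mj-j(j+1)/2$. Hence $\sum_{k=1}^n\rk Q_{k-1}\ge F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate, and (b) is the chain rule. In (c), the derivative of $U$ maps into a tangent space of the orthogonal group, which has dimension $d(d-1)/2$.

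For (d), the $m\times j$ matrices with orthonormal columns form a manifold of dimension $mj-j(j+1)/2$. Take any smooth curve $Z(t)$ in it with $Z(0)=Q_j(A_0)$. Let $R_j$ be the leading $j\times j$ block of $R(A_0)$, and form $A(t)$ by replacing the first $j$ columns of $A_0$ with $Z(t)R_j$. For small $t$ we have $A(t)\in\Omega$, and uniqueness of QR gives $Q_j(A(t))=Z(t)$. So the derivative of $Q_j$ maps onto the tangent space of the manifold.
\end{proof}

\subsection{Two classes of algorithms}\label{sec:classes}

The \emph{computation graph} has a node for each entry of $A$ and for each result of each executed operation. Copying or moving a word creates no node, while recomputing it does. If $u$ is an argument of the operation that produces $v$, there is an edge from $u$ to $v$. Its \emph{weight} is the partial derivative $\partial v/\partial u$ of that operation, which is a $C^1$ function of the operation's arguments. The weight of a path is the product of the weights of its edges.

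Let $V_1,\dots,V_n$ be disjoint sets of nodes, where $V_k$ contains the entries of $a_k$ and a list of designated outputs of the algorithm. The \emph{transfer matrix} $T_k$ has $m$ columns and one row for each of these outputs. Its $(j,i)$ entry is the total weight of the paths within $V_k$ from $a_{ik}$ to the $j$-th output. For QR the designated outputs are $r_{1k},\dots,r_{k-1,k}$.

A QR algorithm is \emph{separable} if the sets $V_k$ can be chosen so that $T_k=Q_{k-1}^T$ on $\Omega$ for all $k$. It is \emph{columnwise} if, whenever $j<k<k'$, there is no path from an entry of $a_{k'}$ to $r_{jk}$.

The usual Householder algorithms (unblocked, blocked or recursive), CAQR with any reduction trees, Gram--Schmidt with or without reorthogonalization, and Cholesky QR are all columnwise. Comparisons create no edges. So Householder QR with column pivoting is columnwise too, once the columns are numbered in the pivot order used on $\Omega$.

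By the \emph{canonical sets} we mean the choice in which $V_k$ consists of the nodes reachable from $a_k$ and from no later column.

\begin{lemma}\label{lem:colsep}
A columnwise QR algorithm is separable, with the canonical sets.
\end{lemma}

\begin{proof}
Let $j<k$. By the chain rule, $\partial r_{jk}/\partial a_{ik}$ is the total weight of all paths from $a_{ik}$ to $r_{jk}$. By \eqref{eq:grad} such a path exists for some $i$. No node on such a path is reachable from a later column, since $r_{jk}$ is not. So $r_{jk}$ and all these paths lie in $V_k$, and row $j$ of $T_k$ is $q_j^T$.
\end{proof}

Separable algorithms need not be columnwise. Suppose that orthogonal matrices $H_1,\dots,H_t$ reduce $A$, in the sense that $H_t\cdots H_1A$ has the rows of $R$ in fixed positions $i_1,\dots,i_n$ and is zero elsewhere. Each $H_s$ acts on a fixed set of rows. There may be any number of them, they may depend on all of $A$, and they may fill in earlier zeros. In processing column $k$, we say that a factor $H_s$ is \emph{safely omitted} if the entries of that column on which it acts are zero throughout $\Omega$, and no later retained factor acts on them.

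\begin{lemma}\label{lem:omit}
Let $U_k$ be the product $H_t\cdots H_1$ with some factors safely omitted for column $k$. Then row $i_j$ of $U_k$ is $q_j^T$ for all $j<k$.
\end{lemma}

\begin{proof}
Row $i_j$ of $H_t\cdots H_1$ is $q_j^T$, because $Q=AR^{-1}$. An omitted factor commutes with every later retained factor, since they act on disjoint rows. So $H_t\cdots H_1=ZU_k$, where $Z$ is the product of the omitted factors. An entry of column $k$ on which an omitted factor acts stays zero to the end. By \eqref{eq:grad}, $r_{jk}$ does not vanish identically, so $Z$ does not act on row $i_j$.
\end{proof}

Now suppose that column $k$ is processed by a linear program for $U_k$. This means that it forms linear combinations, with multipliers taken from nodes outside the program, and that with the multipliers held fixed it would return entries $i_1,\dots,i_{k-1}$ of $U_kx$ for any input $x$. Let $V_k$ be the nodes of this program. By Lemma~\ref{lem:omit} the algorithm is separable. The factors may be aggregated or refactored in any way, and differently for different columns.

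\subsection{Lower bounds for QR}\label{sec:QRbounds}

Partition the nodes other than the entries of $A$ into sets called \emph{phases}. For a phase $\pi$, let $\In(\pi)$ consist of the nodes outside $\pi$ that have an edge into $\pi$. Let $\Out(\pi)$ consist of the nodes of $\pi$ that are designated outputs or have an edge leaving $\pi$. The next lemma takes the place of the Loomis--Whitney inequality in \cite{DGHL,ITT}.

\begin{lemma}\label{lem:phase}
Write $X_\pi=|\In(\pi)|$ and $Y_\pi=|\Out(\pi)|$. For any sets $V_k$ as above and any partition into phases,
\begin{equation}\label{eq:phase1}
\sum_k\rk T_k\le\sum_\pi X_\pi\sqrt{Y_\pi}.
\end{equation}
If the $V_k$ are the canonical sets, then also
\begin{equation}\label{eq:phase2}
\sum_k\rk T_k\le\sum_\pi\Bigl(X_\pi\sqrt{Y_\pi/2}+X_\pi\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $u\in\In(\pi)\cap V_k$ and $v\in\Out(\pi)\cap V_k$, let $J_{\pi,k}(v,u)$ be the total weight of the paths from $u$ to $v$ whose nodes after $u$ all lie in $\pi\cap V_k$.

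Take a path counted in $T_k$, and split its nodes after the first into maximal runs that lie in one phase. Each run, together with the node just before it, is a path counted in an entry of some $J_{\pi,k}$. Conversely, consider a concatenation of such paths leading from $a_{ik}$ to a designated output. It is counted in $T_k$, and its pieces are its maximal runs, because $\In(\pi)$ is disjoint from $\pi$. Grouping paths by the endpoints of their runs therefore expresses each entry of $T_k$ as a polynomial in the entries of the matrices $J_{\pi,k}$. By Lemma~\ref{lem:rank}(a,b),
\[
\rk T_k\le\sum_\pi\rk J_{\pi,k}.
\]

It remains to bound $\sum_k\rk J_{\pi,k}$ for a single phase. Drop the subscript $\pi$, and put $x_k=|\In(\pi)\cap V_k|$ and $y_k=|\Out(\pi)\cap V_k|$. The $V_k$ are disjoint, so $\sum x_k\le X$ and $\sum y_k\le Y$.

The matrix $J_k$ has $x_ky_k$ entries, so $\rk J_k\le x_ky_k$. Evaluating the nodes of $\pi$ in topological order shows that their values, and the weights of all edges into them, are $C^1$ functions of the values of $\In(\pi)$. So $\rk J_k\le X$ as well. The smaller of two numbers is at most their geometric mean, and the Cauchy--Schwarz inequality gives
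\[
\sum_k\rk J_k\le\sqrt X\sum_k\sqrt{x_ky_k}\le X\sqrt Y .
\]

For the canonical sets, every ancestor of a node of $V_k$ either lies in $V_1\cup\dots\cup V_k$ or is a constant. The entries of $J_k$ depend only on those members of $\In(\pi)$ that are such ancestors. Hence $\rk J_k\le s_k+x_k$, where $s_k=x_1+\dots+x_{k-1}$, and
\[
\rk J_k\le x_k+\min(x_ky_k,s_k)\le x_k+\sqrt{x_ks_k}\,\sqrt{y_k}.
\]
Since $\sum_kx_ks_k=\sum_{j<k}x_jx_k\le X^2/2$, Cauchy--Schwarz bounds the sum over $k$ by $X+X\sqrt{Y/2}$.
\end{proof}

The proof does not order the phases, so it allows phases on different processors to exchange data in both directions. To apply it we use the arithmetic-geometric mean inequality for $X/2$, $X/2$ and $Y$, in the form
\begin{equation}\label{eq:amgm}
X\sqrt Y\le2\Bigl(\frac{X+Y}{3}\Bigr)^{3/2}.
\end{equation}
A processor \emph{moves} a word when it reads, writes, sends or receives it. The sequential machine is the case $P=1$ below.

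\begin{lemma}\label{lem:words}
Suppose an algorithm runs on $P$ processors with $W$ words of fast or local memory each, and let $\Phi=\sum_k\rk T_k$. Then some processor moves at least
\[
\frac{\Phi}{P\kappa}-4W
\]
words, where $\kappa=\sqrt{2W}$. For the canonical sets one may instead take $\kappa=\sqrt W+\frac54$.
\end{lemma}

\begin{proof}
Cut the instruction sequence of each processor after every $4W$-th word that it moves, inside a message if necessary. The nodes created in one piece form a phase. A processor that moves $L$ words has at most $L/(4W)+1$ phases.

A node of $\In(\pi)$ is in the processor's memory when $\pi$ begins, or is read or received during $\pi$. A node of $\Out(\pi)$ is written or sent during $\pi$, or is in the processor's memory when $\pi$ ends, since otherwise no copy of it would survive. Thus $X_\pi+Y_\pi\le6W$ and $X_\pi\le5W$.

By \eqref{eq:amgm}, $X_\pi\sqrt{Y_\pi}\le4W\sqrt{2W}$. So each term of \eqref{eq:phase1} or \eqref{eq:phase2} is at most $4W\kappa$, for the corresponding $\kappa$. If no processor moves more than $L$ words, then $\Phi\le P(L+4W)\kappa$.
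\end{proof}

We can now state the two theorems that replace the main lower bounds of \cite{DGHL}. Both are in the model of Section~\ref{sec:model}.

\begin{theorem}\label{thm:seq}
A sequential separable QR algorithm satisfies
\[
\#\,\mathrm{words}\ge\frac{F}{\sqrt{2W}}-4W,\qquad
\#\,\mathrm{messages}\ge\frac{F}{W\sqrt{2W}}-4 .
\]
For a columnwise algorithm, $\sqrt{2W}$ may be replaced by $\sqrt W+\frac54$ in both bounds.
\end{theorem}

\begin{proof}
Separability and Lemma~\ref{lem:rank}(d) give $\Phi\ge F$. Apply Lemma~\ref{lem:words}, using Lemma~\ref{lem:colsep} in the columnwise case. Divide by $W$ to count messages.
\end{proof}

When $m\gg n\gg W\gg1$, the Cholesky method of Section~\ref{sec:compare} moves about $K/\sqrt{2W}$ words in total, and it is columnwise. So the columnwise constant $\frac12$ in Table~\ref{tbl:seq} cannot be raised by more than a factor $\sqrt2$.

\begin{theorem}\label{thm:par}
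Consider a separable QR algorithm on $P$ processors.
\begin{enumerate}
\item If each processor has $W$ words of memory, then some processor moves at least $F/(P\sqrt{2W})-4W$ words, in at least $F/(PW\sqrt{2W})-4$ messages. For a columnwise algorithm, $\sqrt{2W}$ may be replaced by $\sqrt W+\frac54$.
\item If $W=\mu mn/P$ and $n\ge\max(6,\,2^{11}\mu^3m/P)$, then for some processor
\[
\#\,\mathrm{words}\ge\sqrt{\frac{mn^3}{2^7\mu P}},\qquad
\#\,\mathrm{messages}\ge\sqrt{\frac{nP}{2^7\mu^3m}} .
\]
\item If each processor starts with at most $I$ input entries and ends with at most $I$ output entries, then some processor moves at least $3(F/(2P))^{2/3}-2I$ words, whatever the memory size.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is proved like Theorem~\ref{thm:seq}.

In part 2, $m\ge n\ge6$ gives $n-1\ge5n/6$ and $3m-n-1\ge11m/6$, so $F\ge mn^2/4$. Hence $F/(P\sqrt{2W})\ge\Lambda$, where $\Lambda=\sqrt{mn^3/(32\mu P)}$. The condition $n\ge2^{11}\mu^3m/P$ is equivalent to $4W\le\Lambda/2$. So some processor moves at least $\Lambda/2$ words, in at least $\Lambda/(2W)$ messages.

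In part 3, let all nodes created by one processor form a single phase. By \eqref{eq:phase1}, some phase has $X\sqrt Y\ge F/P$, and then $X+Y\ge3(F/(2P))^{2/3}$ by \eqref{eq:amgm}. Here $X$ is at most $I$ plus the words received, and $Y$ is at most $I$ plus the words sent.
\end{proof}

The optimality of CAQR proved in \cite{DGHL} therefore holds against all separable algorithms. The hypotheses in \cite[\S5.2]{DGHL} concern only the block $R(1{:}\frac n2,\frac n2{+}1{:}n)$, and ours can be weakened likewise. Designate only this block as output, and require $T_k=Q_{n/2}^T$ for $k>n/2$. Then Lemma~\ref{lem:words} applies with $\Phi\ge\frac{mn^2}4-\frac{n^2}8(\frac n2+1)$. This is the numerator used in \cite{DGHL}, and the denominator $\sqrt{8W}$ found there becomes $\sqrt{2W}$.

\subsection{Extension to LU}\label{sec:LU}

Suppose now that on $\Omega$ the algorithm computes $A=LU$ exactly, where $L$ is $m\times n$ unit lower trapezoidal and $U$ is upper triangular and nonsingular. The rows are numbered in the pivot order used on $\Omega$. We call the algorithm columnwise if no path leads from a column of $A$ to an earlier column of $L$ or $U$.

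\begin{corollary}\label{cor:LU}
All bounds of Theorems~\ref{thm:seq} and~\ref{thm:par} hold for columnwise LU algorithms.
\end{corollary}

\begin{proof}
Designate the $m$ outputs $z_k=(U(1{:}k,k),\,L(k{+}1{:}m,k))$ for column $k$. Differentiate $a_k=\sum_{j\le k}L(:,j)u_{jk}$ with respect to $a_k$. The columns $L(:,j)$ with $j<k$ do not depend on $a_k$, so
\[
I_m=\bigl[\,L(:,1{:}k),\ u_{kk}E\,\bigr]\,\frac{\partial z_k}{\partial a_k},
\]
where $E$ consists of the last $m-k$ columns of $I_m$. Thus $\partial z_k/\partial a_k$ is invertible, and in particular has no zero row. As in Lemma~\ref{lem:colsep}, the outputs $z_k$ lie in the canonical set $V_k$, and $T_k=\partial z_k/\partial a_k$.

The entries of $L(:,1{:}k)$ are entries of $T_k^{-1}$, so $\rk T_k\ge\rk L(:,1{:}k)$. Their $mk-k(k+1)/2$ subdiagonal entries can be varied independently along curves $A(t)=L(t)U$. Hence $\rk T_k\ge mk-k(k+1)/2$ and $\Phi\ge F$. The proofs of the two theorems need nothing more.
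\end{proof}

\section{Lower Bounds for In-Place Orthogonal Algorithms}\label{sec:inplace}

We return to sequential QR, with the conventions of Section~\ref{sec:model}. The algorithms of this section keep an $m\times n$ array, initially $A$, and any number of other words called \emph{coefficients}. Each position of the array has one current value. An entry that has been changed must be written back before it leaves fast memory, unless it is never used again, in which case we say it is \emph{abandoned}. There are three kinds of operation, all acting on words in fast memory.
\begin{itemize}
\item \emph{Generate} one coefficient as a smooth function of any entries and coefficients.
\item \emph{Derive} one coefficient as a smooth function of coefficients only.
\item \emph{Transform} some entries of one column, overwriting them with their product by an orthogonal matrix that is a smooth function of coefficients.
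\end{itemize}
Temporary values inside one operation are not charged. Let $U_k$ be the $m\times m$ product of all transformations applied to column $k$. The algorithm is \emph{in-place orthogonal} if it applies $Q^T$ in the following sense: for fixed positions $i_1,\dots,i_n$,
\begin{equation}\label{eq:applies}
\text{row $i_j$ of $U_k$ equals $q_j^T$ on $\Omega$ whenever $j<k$.}
\end{equation}
We write $G$ for the number of generate operations.

By Lemma~\ref{lem:omit}, condition \eqref{eq:applies} holds when all columns undergo one sequence of transformations that reduces $A$, apart from safe omissions. So the class contains Givens QR, tiled QR, and sequential CAQR with any reduction trees, when known zeros are skipped in the usual way. For these, $G=O(mn)$ is the size of the representation of $Q$. The triangular factors of blocked reflectors are derived coefficients. SCQR never touches an annihilated entry, so it also belongs to the class, and it has $G\le2mn$ by Theorem~\ref{thm:alg}. The class excludes Gram--Schmidt, Cholesky QR, and methods that apply a long reflector to a column in several passes. Those are covered by Theorem~\ref{thm:seq}.

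Cut the execution into consecutive intervals. For an interval $\pi$, let $D_\pi$ be the number of array positions transformed in it. Let $C_\pi$ be the number of coefficients that are in fast memory when it begins, or are read or generated during it.

\begin{lemma}\label{lem:orth}
For an in-place orthogonal algorithm, $F\le\sum_\pi D_\pi\sqrt{C_\pi/2}$.
\end{lemma}

\begin{proof}
Let $U_{\pi,k}$ be the product of the transformations applied to column $k$ during $\pi$, and let $d_k$ be the number of positions they touch. Then $\sum_kd_k=D_\pi$. The matrix $U_{\pi,k}$ is the identity outside a $d_k\times d_k$ orthogonal submatrix, so $\rk U_{\pi,k}\le d_k^2/2$ by Lemma~\ref{lem:rank}(c).

Every coefficient used during $\pi$ is a smooth function of the $C_\pi$ coefficients counted above. So $\rk U_{\pi,k}\le C_\pi$ as well. Taking the geometric mean of the two bounds,
\[
\rk U_{\pi,k}\le d_k\sqrt{C_\pi/2}.
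\]
Since $U_k$ is the product of the $U_{\pi,k}$, condition \eqref{eq:applies} gives $\rk Q_{k-1}\le\rk U_k\le\sum_\pi\rk U_{\pi,k}$. Sum over $k$ and use Lemma~\ref{lem:rank}(d).
\end{proof}

\begin{theorem}\label{thm:inplace}
An in-place orthogonal QR algorithm that generates $G$ coefficients satisfies
\begin{align}
\#\,\mathrm{words\ read}&\ge\frac{\sqrt2\,F}{\sqrt W}-2W-G,\label{eq:reads}\\
\#\,\mathrm{words\ read\ or\ written}&\ge\frac{2F}{\sqrt W}-4W-G-mn.\label{eq:total}
\end{align}
\end{theorem}

\begin{proof}
For \eqref{eq:reads}, call each word read and each generate operation an event, and let $E$ be the number of events. Cut the execution after every $2W$-th event, which gives at most $E/(2W)+1$ intervals. An entry transformed in an interval is in fast memory when the interval begins, or is read during it. Hence $D_\pi+C_\pi\le3W$, and \eqref{eq:amgm} gives $D_\pi\sqrt{C_\pi/2}\le2W\sqrt{W/2}$. By Lemma~\ref{lem:orth}, $F\le(E+2W)\sqrt{W/2}$, which is \eqref{eq:reads}.

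For \eqref{eq:total}, also count each word written and each abandonment as an event. There are at most $mn$ abandonments. Cut after every $4W$-th event. As before, $D_\pi+C_\pi$ is at most $W$ plus the reads and generate operations in $\pi$. An entry transformed in $\pi$ is later written or abandoned in $\pi$, or is still in fast memory when $\pi$ ends. So $D_\pi$ is at most $W$ plus the writes and abandonments in $\pi$. Adding the two bounds gives $2D_\pi+C_\pi\le6W$. By \eqref{eq:amgm} with $X=2D_\pi$ and $Y=C_\pi$, we get $D_\pi\sqrt{C_\pi/2}\le2W^{3/2}$. Thus $F\le(E+4W)\sqrt W/2$, which implies \eqref{eq:total}.
\end{proof}

The geometric mean in Lemma~\ref{lem:orth} loses nothing when $d_k^2/2=C_\pi$, and \eqref{eq:amgm} loses nothing when $C_\pi=W$ and $D_\pi=2W$. These conditions describe a fast memory full of coefficients that act on $\sqrt{2W}$ entries of each column, as in a full merge. The two bounds therefore meet.

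\begin{corollary}\label{cor:exact}
Fix $c\ge2$, and let $W\to\infty$ and $n/\sqrt W\to\infty$ with $m\ge n$. Among in-place orthogonal QR algorithms that generate at most $c\,mn$ coefficients, the minimum number of words read is
\[
(1+o(1))\,\frac{mn^2-n^3/3}{\sqrt{2W}} .
\]
SCQR attains this with $(1+o(1))(2mn^2-\frac23n^3)$ flops. Its reads and writes together are within a factor $\sqrt2+o(1)$ of the minimum for this class.
\end{corollary}

\begin{proof}
In this limit $F=(\frac12-o(1))K$, and both $W$ and $mn$ are $o(K/\sqrt W)$. Compare Theorem~\ref{thm:inplace} with Theorem~\ref{thm:alg} and \eqref{eq:B}.
\end{proof}

\section{Related work}\label{sec:related}

The division of an execution into phases is due to Hong and Kung \cite{HK}, and we use it in the form given by Irony, Toledo and Tiskin \cite{ITT}. Choosing the phase length to obtain a sharp constant follows Smith et al.\ \cite{SLLG}. For orthogonal transformations, the closest lower bounds are those of \cite{DGHL,BDHS}; see also the survey \cite{Acta}. They bound communication by the number of multiplications of a specified form, which is why they need assumptions on the transformations. The bounds of \cite{BDHS} also cover sparse matrices and two-sided reductions, which ours do not. Eyraud-Dubois et al.\ \cite{hourglass} prove stronger bounds for the fixed computation graphs of modified Gram--Schmidt and conventional Householder QR. Those bounds do not apply to other QR algorithms. Steel and Langou \cite{SL} study the data movement needed to apply a given sequence of rotations.

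Counting independent parameters is an old way to bound arithmetic; see Winograd \cite{Winograd}. We take the number $F$, and its origin in the dimension of the manifold of orthonormal frames, from the flop bound in \cite[\S5.3]{DGHL}. Ranks of derivatives were used to bound communication between two processors by Abelson \cite{Abelson} and in \cite[\S4]{DGHL}. Solomonik, Demmel and Hoefler \cite{SDH} obtain communication bounds from the ranks of the fixed matrices that define a bilinear algorithm. The step we believe to be new is to count parameters separately for each pair of a phase and a column.

Several ingredients of SCQR are known. Grouping rows by their number of leading zeros underlies the greedy Givens orderings \cite{MC,CMR} and their tiled versions \cite{BJLR}. For $q=2$ a merge is essentially the triangle-on-triangle elimination of \cite{BJLR}. The reduction trees of \cite{DGHL} may combine $q$ triangles at a node, but only within one block column, whereas a merge continues through $q$ block columns. Streaming columns past resident reflectors appears in \cite{Mohanty}. A gain of $\sqrt2$ from filling fast memory with a triangle was found by Beaumont et al.\ \cite{BEVL} for symmetric products and Cholesky factorization. The maximization behind \eqref{eq:reads} is essentially theirs. Their triangle is a set of entries of a symmetric result, while ours is the set of parameters of an orthogonal matrix.

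On the parallel side, the algorithm of Ballard et al.\ \cite{BDGJK} moves $O((mn^2/P)^{2/3})$ words for a range of $P$. This is the order of the leading term in part~3 of Theorem~\ref{thm:par}.

\section{Conclusions and Open Problems}\label{sec:concl}

For exact algorithms with smooth operations, the communication lower bounds for QR and LU follow from one property: each column of the result is computed from that column of the input and the earlier ones. For in-place orthogonal QR with $O(mn)$ generated coefficients, the same method gives the exact leading term of the number of reads, and a backward stable algorithm attains it.

We have not found the constant for reads and writes together. In units of $K/\sqrt W$, it lies between $1$ and $\sqrt2$ for the algorithms of Corollary~\ref{cor:exact}. For columnwise algorithms with $m\gg n\gg W\gg1$, it lies between $1/2$ and $1/\sqrt2$.

Two hypotheses may be removable. One is the term $G$ in \eqref{eq:reads}: we do not know whether an algorithm can save reads by repeatedly regenerating coefficients from the entries it is updating. The other concerns temporary zeros. An algorithm whose transformations depend on later columns, and which also skips zeros that it later fills in, is not covered by Lemma~\ref{lem:colsep} or Lemma~\ref{lem:omit}.

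Finally, we have not implemented SCQR. It remains to be seen whether its saving is visible at practical sizes, and whether it carries over to parallel machines or to several levels of memory.

\end{document}
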